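# When the Triangle Inequality Speeds Up the Learning of Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform with $n$ items pays users to switch from one item to another and observes only whether each offer is accepted. Modeling the incentives as a hemimetric has helped in experiments, but the known guarantees are no better than those for learning all $n^2-n$ incentives separately. We determine what this structure is worth, for the true non-convex loss and arbitrary private costs. Suppose the two directions of a switch differ by a factor of at most $\kappa$. For every integer $k\ge1$, our polynomial-time algorithm, Quantile Offers (QuO), has cost at most $(1+\varepsilon)(k+(k-1)\kappa)$ times that of the best such hemimetric, plus $\tilde O(n^{1+1/k})$. The additive term is logarithmic in the horizon. Between two consecutive ratios of this form, the best possible additive term is, up to logarithms, the largest number of edges in an $n$-vertex graph of girth above $2k$. QuO is therefore optimal up to logarithms for $k=1,2,3,5$, and for all $k$ under Erdős's girth conjecture. Without a bound on the asymmetry, no constant ratio permits a subquadratic additive term.

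## Introduction

Sharing economy platforms use discounts to steer users toward options such as apartments without reviews. The right discount depends on both the preferred item and the alternative. There are thus quadratically many discounts to learn, and on a large platform most pairs are never observed.

Hirnschall, Singla, Tschiatschek, and Krause (2018) proposed to link these discounts by triangle inequalities. Their algorithm, CoOL, projects onto the set of hemimetrics and outperforms independent learning in experiments. Its regret bound, however, is $O(n\sqrt T)$, the same as that of independent learning, and is uninformative until about $n^2$ users have arrived. It also requires a convex substitute for the platform's loss. This leaves open whether the triangle inequality provably helps.

We show that it does not help in the worst case if the platform must match the best hemimetric exactly. It helps polynomially if the platform may overpay by a constant factor and the asymmetry is bounded. For symmetric incentives, every factor between $1$ and $3$ has an additive learning cost of $\tilde\Theta(n^2)$. Just above $3$ this drops to $\tilde\Theta(n^{3/2})$, and just above $5$ to $\tilde\Theta(n^{4/3})$.

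### Our Contributions

- **Structural information:** One combinatorial dimension determines the learning cost of every structure that is closed under scaling and capping. We compute it for hemimetrics and locate the thresholds exactly.
- **Computational efficiency:** Our main result attains the additive term $\tilde O(n^{1+1/k})$ in polynomial time, for all $k$ and $\kappa$ at once. It uses one bit of feedback per user, and the private costs need not obey any triangle inequality.
- **Unbounded asymmetry:** The same algorithm handles all hemimetrics when overpayment is measured by round trips. For incentives given by a feature distance plus a quality gap, it has ratio $1+\varepsilon$ and a nearly linear additive term, without seeing any features.

## Preliminaries

**Platform.** There are $n\ge2$ items, $K=n^2-n$ ordered pairs of distinct items, and $T\ge2$ rounds. In round $t$ the platform sees a pair $z^t=(i^t,j^t)$ and the utility $u^t\in[0,1]$ of that switch. It makes an offer and learns only whether the offer is at least the private cost $c^t\ge0$. The sequence $(z^t,u^t,c^t)$ is arbitrary and fixed in advance.

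**Objective.** The platform either pays the incentive or forgoes the utility, and it never pays more than $u^t$. An offer $p$ therefore costs
$$
\ell^t(p)=\begin{cases}\min\{p,u^t\}&\text{if }p\ge c^t,\\ u^t&\text{if }p<c^t.\end{cases}
$$
For $p\le u^t$, the non-convex loss of Hirnschall et al. equals $\ell^t(p)-\min\{c^t,u^t\}$. Our ratios refer to $\ell^t$ itself.

A *table* $d$ assigns a nonnegative offer to each pair, and $\mathrm{Cost}(d)=\sum_t\ell^t(d(z^t))$. For a set $S^*$ of tables and $\alpha\ge1$, define
$$
\mathrm{Regret}_\alpha(S^*,T)=\inf_{\mathcal A}\ \sup_{\text{sequences}}\ \sup_{d\in S^*}\Big(\mathbf E[\mathrm{Cost}(\mathcal A)]-\alpha\,\mathrm{Cost}(d)\Big),
$$
where $\mathcal A$ ranges over randomized algorithms. At $\alpha=1$ this is the usual regret in utility gain.

**Hemimetric structure.** A hemimetric is a table satisfying $d(i,j)\le d(i,w)+d(w,j)$, with $d(i,i)=0$. For $\kappa\ge1$, let $H_\kappa$ be the set of hemimetrics with $d(j,i)\le\kappa\, d(i,j)$ for all $i,j$. Let $H_\infty$ be the set of all hemimetrics. We write
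$$\alpha_k=k+(k-1)\kappa,$$
and $\mathrm{ex}_k(n)$ for the largest number of edges in a simple $n$-vertex graph with no cycle of length at most $2k$.

## Learning with Structural Information

Fix $\varepsilon=1/N$ for an integer $N\ge4$. We use the price levels $p_r=(1+\varepsilon)^{r-m}$ for $r=1,\dots,m$, where $m=1+\lceil\log_{1+\varepsilon}T\rceil$. Thus $p_1\le1/T$ and $p_m=1$.

### Specifying Structure via Certificates

For each price level, we learn which pairs can be served at that price. Pairs close to the boundary may be classified either way, and this freedom reduces the complexity.

Let $d\le D$ be tables. A *certificate* for $(d,D)$ is a sequence $M=(M_1,\dots,M_m)$ of $n\times n$ matrices with entries in $[-\varepsilon,1+\varepsilon]$ such that, for every pair $z$,
$$
M_r(z)\le0\ \text{ if }d(z)>p_r,\qquad M_r(z)\ge1\ \text{ if }D(z)\le p_r .
$$
It is *nested* if $M_r(z)\le M_{r'}(z)+\varepsilon$ whenever $r\le r'$. We write $M(z)=(M_r(z))_{r\le m}$.

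We measure a matrix $B$ by its max-norm $\gamma(B)$. This is the least $\beta$ such that $B$ is the upper right block of a positive semidefinite $2n\times2n$ matrix with diagonal entries at most $\beta$. We call that larger matrix a *witness*.

### Our Algorithm

**Forecasters.** A forecaster receives $z^t$, outputs $x^t\in\mathbb R^m$, and then receives a vector $g^t$ with $\|g^t\|_1\le4N$. Set $\eta=\varepsilon^3/165$. The forecaster has *complexity $A$ against $M$* if, on every such sequence,
$$
\sum_t\langle g^t,x^t-M(z^t)\rangle\le\frac A\eta+5\eta\sum_t\|g^t\|_1^2. \tag{1}
$$

**Quantile offers.** QuO treats the forecast as a distribution function over prices, although it need not be monotone, and offers a random quantile.

> **Algorithm 1: QuO – Quantile Offers** (one round, index $t$ omitted)
>
> 1. Receive $z$ and $u$, and obtain the forecast $x$.
> 2. Set $\pi_r=\min\{p_r,u\}$ for $r\le m$, and $\Delta_r=\pi_{r+1}-\pi_r$ for $r<m$.
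> 3. For $s=1,\dots,N-1$, let $R_s$ be the least $r$ with $x_r\ge s/N$, or $m$ if there is none.
> 4. Draw $s$ uniformly from $\{1,\dots,N-1\}$ and offer $\pi_{R_s}$.
> 5. Call $s$ *refused* if the user rejects and $\pi_{R_s}<u$.
> 6. Send the forecaster $g=\nabla f_0+(N-1)\,\mathbf 1\{s\text{ refused}\}\,(\nabla f_s-\nabla f_{s-1})$.

Here $f_0,\dots,f_{N-1}$ are the affine functions
$$
f_0(y)=\pi_1+\sum_{r<R_{N-1}}\Delta_r(1-y_r),
$$
$$
f_s(y)=\pi_{R_s}+\sum_{R_s\le r<R_{N-1}}\Delta_r(1-y_r)+(u-\pi_{R_s})\,y_{R_s}\qquad(s\ge1).
$$
If exactly the first $J$ quantiles would be refused, then $f_J(x)/(1-\varepsilon)$ bounds the expected cost. The platform does not observe $J$, but the update telescopes in expectation to $\nabla f_J$. Its second moment is at most a multiple of the expected cost, which removes all polynomial dependence on $T$.

**The matrix forecaster.** For each level $r$, and each $\beta=2,4,8,\dots$ up to the first value at least $2\sqrt n$, we keep a symmetric $2n\times 2n$ matrix $H$, initially zero. On the pair $(i,j)$, let
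$$a=(e_i+e_{n+j})/\sqrt2,\qquad y=\beta\,a^\top e^Ha-\beta,$$
and predict $y$ clipped to $[-1,2]$. On receiving $g_r$, set $\tilde g=0$ if $y>2$ and $g_r<0$, or if $y<-1$ and $g_r>0$. Otherwise set $\tilde g=g_r$. Then update
$$H\leftarrow H-\frac{\eta}{2\beta}\,\tilde g\,aa^\top .$$
Each $\beta$ yields a vector of $m$ predictions. The forecast is their average under exponential weights with rate $\eta$ and losses $\langle g,\cdot\rangle$.

A round requires $O(m\log n)$ matrix exponentials and so takes polynomial time. Apart from $n$, the only inputs are $\varepsilon$ and $T$.

**Relation to existing approaches.** The matrix update is the exponentiated gradient of Tsuda, Rätsch, and Warmuth (2005). Its use for matrices of small max-norm follows Hazan, Kale, and Shalev-Shwartz (2012) and Herbster, Pasteris, and Pontil (2016). We contribute the reduction from pricing, which tolerates certificates that are not nested, and the construction of small certificates for hemimetrics. Unlike CoOL, QuO does not force its own offers to form a hemimetric.

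## Performance Guarantees and Analysis

All proofs are in the supplement.

### General Bounds

**Theorem 1.** *Let $M$ be a certificate for $(d,D)$, and let*
$$b^t=\min\{D(z^t),u^t\}+u^t\,\mathbf 1\{d(z^t)<c^t\}.$$
*If the forecaster has complexity $A$ against $M$, then*
$$\mathbf E[\mathrm{Cost}(\mathrm{QuO})]\le(1+9\varepsilon)\sum_tb^t+\frac{330A}{\varepsilon^3}+3 .$$
*If $M$ is nested, $b^t$ may be replaced by $u^t$ whenever $d(z^t)<c^t$. If $\gamma(M_r)\le\Gamma$ for all $r$, where $\Gamma\ge1$, the matrix forecaster has $A=O(mn\Gamma^2\log n)$.*

For $D=\alpha d$, the sum in Theorem 1 is at most $\alpha\,\mathrm{Cost}(d)$ provided that $M$ is nested or $\alpha\ge2$.

We next characterize the learning cost when computation is unrestricted. Call a nonempty $S^*$ *regular* if $d\in S^*$ implies $\lambda d\in S^*$ and $\min\{d,\lambda\}\in S^*$ for all $\lambda>0$. Independent incentives, one shared incentive, and every $H_\kappa$ are regular.

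Consider a complete binary tree whose internal nodes are labeled by pairs and have a *near* and a *far* branch. It is *$\alpha$-shattered* if each root-to-leaf path admits some $d\in S^*$ with $d(z)\le1$ at its near steps and $d(z)>\alpha$ at its far steps. Let $\dim_\alpha(S^*)$ be the largest depth of such a tree. This is the Littlestone dimension of a class of partial concepts (Alon et al. 2021).

**Theorem 2.** *Let $S^*$ be regular and $\alpha\ge1$. Then*
$$\mathrm{Regret}_{(1+9\varepsilon)\alpha}(S^*,T)=O\big(1+\varepsilon^{-4}\dim_\alpha(S^*)\log K\log T\big).$$
*For $1\le\alpha'<\alpha$,*
$$\mathrm{Regret}_{\alpha'}(S^*,T)\ge\frac{(1-\alpha'/\alpha)^2}{4\alpha'}\min\{T,\dim_\alpha(S^*)\}.$$

### Bounds for Hemimetric Structure

The algorithm behind Theorem 2 enumerates exponentially many tables. Our main result avoids this for hemimetrics, with no loss in the ratio.

**Theorem 3.** *QuO with the matrix forecaster satisfies, for every $\kappa\ge1$, every integer $k\ge1$, and every $d\in H_\kappa$,*
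$$\mathbf E[\mathrm{Cost}(\mathrm{QuO})]\le(1+9\varepsilon)\,\alpha_k\,\mathrm{Cost}(d)+O\big(\varepsilon^{-4}n^{1+1/k}\log n\log T\big).$$
*The bound also holds with $\alpha_k\mathrm{Cost}(d)$ replaced by $\sum_t\big(\alpha_kd(z^t)+u^t\mathbf 1\{d(z^t)<c^t\}\big)$.*

In the second form, $\alpha_k$ multiplies only the quoted prices. The utility lost to rejections is multiplied by just $1+9\varepsilon$.

**Corollary 1.** *Fix $\kappa$, $k$, and $\alpha$ with $\alpha_k<\alpha<\alpha_{k+1}$. Up to a factor $O(\log n\log T)$,*
$$\mathrm{Regret}_\alpha(H_\kappa,T)\asymp\min\{T,\mathrm{ex}_k(n)\}.$$
*The lower bound holds for all $1\le\alpha<\alpha_{k+1}$. Moreover, $\mathrm{Regret}_\alpha(H_\infty,T)=\Omega(\min\{T,n^2\})$ for every fixed $\alpha\ge1$.*

Corollary 1 is unconditional. The bound $\mathrm{ex}_k(n)=O(n^{1+1/k})$ is classical, and Erdős's girth conjecture states that it is tight. Tightness follows from complete graphs for $k=1$, from projective planes for $k=2$, and from Benson (1966) for $k=3,5$. In particular, the following terms are optimal and attained in polynomial time, for fixed $\kappa$ and $\alpha$ and for $T\ge n^2$.

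| Ratio $\alpha$ | Symmetric case | Additive term |
|---|---|---|
| $(1,\ 2+\kappa)$ | $(1,3)$ | $\tilde\Theta(n^2)$ |
| $(2+\kappa,\ 3+2\kappa)$ | $(3,5)$ | $\tilde\Theta(n^{3/2})$ |
| $(3+2\kappa,\ 4+3\kappa)$ | $(5,7)$ | $\tilde\Theta(n^{4/3})$ |

### Bounds for Unbounded Asymmetry

By Corollary 1, unbounded asymmetry requires a different benchmark or more structure. We give one result of each kind.

**Theorem 4.** *QuO with the matrix forecaster has the following guarantees.*

*(a) Let $d\in H_\infty$ and $\rho(i,j)=d(i,j)+d(j,i)$. For every integer $k\ge1$, the expected cost is at most*
$$(1+9\varepsilon)\sum_t\Big(\min\{k\rho(z^t),u^t\}+u^t\mathbf 1\{d(z^t)<c^t\}\Big)+O\big(\varepsilon^{-4}n^{1+1/k}\log^3n\log T\big).$$

*(b) Let $d(i,j)=\|\phi_i-\phi_j\|+\max\{q_i-q_j,0\}$, where the $q_i$ are real numbers and the $\phi_i$ lie in an $\ell_1$ or $\ell_2$ space of any dimension. The expected cost is at most*
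$$(1+13\varepsilon)\,\mathrm{Cost}(d)+C_\varepsilon\, n(\log 2n)^{C_\varepsilon}\log T,$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

In part (b), users need compensation for dissimilarity and for a drop in quality, such as having fewer reviews. The ordinary regret per round against such tables is $O(\varepsilon)$ after nearly linearly many users. The class includes the two-cluster table in the simulations of Hirnschall et al.

## Related Work

**Learning hemimetrics.** The closest work is that of Hirnschall et al. (2018), from which we take the problem. Singla, Tschiatschek, and Krause (2016) reconstruct a hemimetric from actively chosen threshold queries. In our setting the pairs are imposed on the learner, and the answers need not come from a hemimetric.

**Posted prices and small losses.** Kleinberg and Leighton (2003) and Blum et al. (2003) compete with one fixed price. Liu, Paes Leme, and Schneider (2021) study contextual pricing when values follow a hypothesis from a known class. Allen-Zhu, Bubeck, and Li (2018) prove small-loss bounds for contextual bandits with a finite policy class. Applied to the cover in Lemma 4, their algorithm would also give an upper bound of the type in Theorem 2, in time exponential in the dimension.

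**Spanners.** The tradeoff between stretch $2k-1$ and size $n^{1+1/k}$, and its connection to girth, come from spanners and distance oracles (Althöfer et al. 1993; Thorup and Zwick 2005). Roditty, Thorup, and Zwick (2008) treat round trips. These constructions have access to the distances, whereas our comparator is determined only in hindsight. Lemma 3 adapts the ball growing of Awerbuch (1985) to control a factorization norm. Such norms, and their approximate versions, are studied by Linial and Shraibman (2009).

## Conclusions and Future Work

In the worst case, the triangle inequality yields a subquadratic learning cost once the permitted ratio exceeds $2+\kappa$, and does not below that value. The further thresholds are $k+(k-1)\kappa$, and one polynomial-time algorithm reaches all of them.

**Other values of $k$.** If the girth conjecture fails by a polynomial factor for some $k$, Corollary 1 improves on Theorem 3 for that $k$. We do not know whether a polynomial-time algorithm would then match it.

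**Consistent offers.** It is also open whether Theorem 3 can be achieved in polynomial time when the offers must form a hemimetric in every round.

---

## A. Outline of the Supplement

We first collect standard facts and two propositions. Lemmas 1 and 2 analyze the algorithm, Lemma 3 constructs certificates, and Lemmas 4 and 5 concern the dimension. The proofs of the theorems and the corollary follow.

## B. Preliminaries

We use the following standard facts.

- **Exponential weights** (cf. Cesa-Bianchi and Lugosi 2006). With $E$ experts whose losses in round $t$ have absolute value at most $h_t\le1/\eta$, the regret is at most $\ln E/\eta+\eta\sum_th_t^2$.
- **Golden–Thompson inequality.** For symmetric $X,Y$, we have $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.
- **Klein's inequality.** For $U\succeq0$ and $W\succ0$, we have $\operatorname{tr}(U\ln U-U\ln W-U+W)\ge0$.
- **Max-norm.** The function $\gamma$ is a norm, and $\gamma(B)\le\sqrt n\max_{i,j}|B(i,j)|$. For the entrywise product, $\gamma(B\circ B')\le\gamma(B)\gamma(B')$. A positive semidefinite matrix with unit diagonal has $\gamma\le1$.
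- **Schoenberg (1938).** For points in $\ell_1$ or $\ell_2$ and $p>0$, the matrix $(e^{-\|\phi_i-\phi_j\|/p})_{i,j}$ is positive semidefinite.

We identify a pair $(i,j)$ with the edge between the left copy of $i$ and the right copy of $j$ in a bipartite graph on $2n$ vertices.

## C. Propositions

**Proposition 1.** *Let $d\in H_\kappa$, and let $G$ be a bipartite graph whose edges satisfy $d(i,j)\le h$. If left $i$ and right $j$ are at distance at most $2k-1$ in $G$, then $d(i,j)\le\alpha_kh$.*

*Proof.* A shortest connecting path has at most $k$ steps from left to right, each of $d$-length at most $h$. It has at most $k-1$ steps from right to left, each of $d$-length at most $\kappa h$. Apply the triangle inequality. ∎

**Proposition 2.** *For real numbers $a_i,b_j$, the matrix $(\mathbf 1\{a_i\le b_j\})_{i,j}$ has max-norm at most $\sigma_n=2+\lceil\log_2n\rceil$.*

*Proof.* Replace the numbers by their ranks, written with $\sigma_n-1$ bits, with equal numbers given equal ranks. Then $a_i\le b_j$ holds exactly when the ranks agree, or when they first differ at a position where $a_i$ has a zero. Splitting by that position gives $\sigma_n$ disjoint cases.

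The indicator of each case is a union of all-ones rectangles that share no rows or columns. It has the witness $\sum vv^\top$, where $v$ indicates the rows and columns of one rectangle. Its max-norm is therefore at most $1$. ∎

## D. Lemmas

**Lemma 1.** *Condition on the history before a round. Let $J$ be the number of indices $s$ that would be refused, and let $\bar\ell$ be the expected cost of the round. Then $\|g\|_1\le4N$ and*
$$(1-\varepsilon)\bar\ell\le f_J(x),\qquad \mathbf E[g]=\nabla f_J,\qquad \mathbf E\|g\|_1^2\le33N^2\bar\ell .$$

*Proof.* The index $s$ is refused exactly when $\pi_{R_s}<\min\{c,u\}$. Since $R_s$ is nondecreasing, the refused indices are $1,\dots,J$. A refused index costs $u$, and any other index costs $\pi_{R_s}$. With $R_0=1$, the cost of index $s$ is therefore
$$\pi_{R_J}+(u-\pi_{R_J})\mathbf 1\{s\le J\}+\sum_{R_J\le r<R_{N-1}}\Delta_r\mathbf 1\{R_s>r\}.$$

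If $J\ge1$, then $\pi_{R_J}<u=\pi_m$. Hence $R_J<m$ and $x_{R_J}\ge J/N$, so
$$\Pr[s\le J]=\frac J{N-1}\le\frac{x_{R_J}}{1-\varepsilon}.$$
If $r<R_{N-1}$, then $x_r<1$. The event $R_s>r$ implies $s>Nx_r$, which holds for at most $N(1-x_r)$ indices. Its probability is thus at most $(1-x_r)/(1-\varepsilon)$. Taking expectations proves the first inequality.

Averaging the update over $s$ gives $\mathbf E[g]=\nabla f_0+\sum_{s=1}^J(\nabla f_s-\nabla f_{s-1})=\nabla f_J$.

Finally, $\|\nabla f_0\|_1\le\pi_{R_{N-1}}\le u$ and $\|\nabla f_s\|_1\le2u$, so
$$\|g\|_1\le\pi_{R_{N-1}}+4(N-1)u\,\mathbf 1\{s\le J\}\le4N.$$
Every index costs at least its offer, which gives $\pi_{R_{N-1}}\le N\bar\ell$. Also $u\Pr[s\le J]\le\bar\ell$. Using $u\le1$, we obtain $\mathbf E\|g\|_1^2\le(2N+32N^2)\bar\ell\le33N^2\bar\ell$. ∎

**Lemma 2.** *Consider one matrix learner with parameter $\beta\ge2$, predictions $x^t$, and scalar feedback $|g^t|\le4N$. If $B$ has entries in $[-1,2]$ and $\gamma(B)\le\beta$, then*
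$$\sum_tg^t(x^t-B(z^t))\le\frac{4n\beta^2\ln2n}{\eta}+\eta\sum_t(g^t)^2 .$$

*Proof.* Let $\lambda=\eta/(2\beta)$ and $W=\beta e^H$, so that $a^\top Wa=\beta+y$. Since $a$ is a unit vector, the Golden–Thompson inequality shows that one update increases $\operatorname{tr}W$ by at most $(e^{-\lambda\tilde g}-1)(\beta+y)$.

By construction, $\tilde g\ge0$ when $y>x$ and $\tilde g\le0$ when $y<x$. We may therefore replace $y$ by $x$ in this bound. Using $0\le\beta+x\le2\beta$ and $e^{-v}-1\le-v+v^2$ for $|v|\le1$, the final matrix satisfies
$$\operatorname{tr}W\le2n\beta-\lambda\sum_t\tilde g^t(\beta+x^t)+2\beta\lambda^2\sum_t(g^t)^2. \tag{2}$$

Take a witness $U$ for $B$ and raise its diagonal entries to exactly $\beta$. Then $\operatorname{tr}U=2n\beta$, the eigenvalues of $U/\beta$ are at most $2n$, and $a^\top Ua=\beta+B(z)$. Klein's inequality gives
$$-\lambda\sum_t\tilde g^t(\beta+B(z^t))=\operatorname{tr}(UH)\le\operatorname{tr}W+2n\beta\ln2n-2n\beta. \tag{3}$$
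Combining (2) and (3) and dividing by $\lambda$ proves the claim with $\tilde g^t$ in place of $g^t$ on the left. In the rounds where these differ, $\tilde g^t=0$ and $g^t(x^t-B(z^t))\le0$. ∎

If $y$ is computed with error at most $\delta$, the same proof adds at most $2\delta\sum_t|g^t|$. Accuracy $\delta=\varepsilon/T$ therefore changes our final bounds by only $O(1)$.

**Lemma 3.** *Let $G$ be a bipartite graph on two copies of $[n]$. Suppose each vertex $w$ has a Boolean matrix $F_w$ with $\gamma(F_w)\le\sigma$ that equals $1$ on every edge with an endpoint within distance $k-1$ of $w$. Then there is $B\in[0,1]^{n\times n}$ such that:*

1. *$B(i,j)=1$ on every edge of $G$.*
2. *If $B(i,j)>0$, then left $i$ and right $j$ are within distance $2k-1$, and $F_w(i,j)=1$ for some $w$.*
3. *$\gamma(B)\le4\sigma(4n)^{1/(2k)}$.*

*Proof.* Let $\theta=(4n)^{1/k}$. For each $w$, fix a witness $U_w$ for $F_w$ with diagonal at most $\sigma$. Fix a probability vector $\mu$ on the $2n$ vertices, and set $\nu(v)=\mu(v)+1/(2n)$. The total mass of $\nu$ is $2$.

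*Step 1: Disjoint rectangles.* While vertices remain, choose a remaining vertex $w$. Let $S_0=\{w\}$, and let $S_{l+1}$ be the set of all neighbors of $S_l$ in the remaining graph. Take the least $l$ with
$$\nu(S_{l+1})\le\theta\,\nu(S_l).$$
We have $l\le k-1$, since otherwise $\nu(S_k)>4n\,\nu(w)\ge2$. By minimality, $S_l$ is nonempty. The sets $S_l$ and $S_{l+1}$ lie on opposite sides. Record the rectangle of all pairs between them, with center $w$, and delete the vertices of $S_l$.

Every pair in a recorded rectangle immediately loses an endpoint, so the rectangles are disjoint. Every edge is recorded when its first endpoint is deleted, and that endpoint is within distance $k-1$ of the center. Every recorded pair is within distance $2l+1\le2k-1$.

Let $B_\mu$ equal $F_w$ on each rectangle with center $w$, and zero elsewhere. It is Boolean and has properties 1 and 2.

*Step 2: A witness with small average diagonal.* For each rectangle let $v=\theta^{1/4}\mathbf 1_{S_l}+\theta^{-1/4}\mathbf 1_{S_{l+1}}$. Define $U_\mu=\sum(vv^\top)\circ U_w$, summing over the rectangles. This matrix is positive semidefinite by the Schur product theorem, and its upper right block is $B_\mu$. Since the deleted sets partition the vertices,
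$$
\langle\mu,\operatorname{diag}U_\mu\rangle\le\sigma\sum\big(\theta^{1/2}\nu(S_l)+\theta^{-1/2}\nu(S_{l+1})\big)\le4\sigma\theta^{1/2}.
$$

*Step 3: Averaging.* Only finitely many matrices $U_\mu$ can arise, and for each $\mu$ one of them satisfies the last bound. By the minimax theorem, some convex combination of them has every diagonal entry at most $4\sigma\theta^{1/2}$. Let $B$ be its upper right block. Convex combinations preserve properties 1 and 2. ∎

The next lemma applies the standard optimal algorithm of Littlestone (1988).

**Lemma 4.** *Let $L=\dim_\alpha(S^*)$. There is a family of at most $(2K+1)^L$ Boolean tables such that, for each $d\in S^*$, some member equals $1$ wherever $d\le1$ and equals $0$ wherever $d>\alpha$.*

*Proof.* For a nonempty $V\subseteq S^*$ and a pair $z$, consider the subsets $\{d\in V:d(z)\le1\}$ and $\{d\in V:d(z)>\alpha\}$. Give the empty set dimension $-1$. At most one of the two subsets has the same dimension as $V$, since otherwise their trees could be joined at $z$. Set $B_V(z)=1$ if the first subset does, and $B_V(z)=0$ otherwise.

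Given $d$, start with $V=S^*$. While $B_V$ violates the requirement at some $z$, replace $V$ by the subset containing $d$. Each step lowers the dimension and keeps $d\in V$. The final table is therefore determined by a list of at most $L$ pairs, each labeled near or far. ∎

**Lemma 5.** *If $\alpha_k\le\alpha<\alpha_{k+1}$, then $\tfrac12\mathrm{ex}_k(n)\le\dim_\alpha(H_\kappa)\le6\,\mathrm{ex}_k(n)$.*

*Proof.* For the upper bound, follow the path of near branches in a shattered tree and view its pairs as bipartite edges. Suppose a pair $z$ repeats an earlier pair, or closes a cycle of length at most $2k$ with earlier pairs. By Proposition 1, every $d$ consistent with the earlier steps has $d(z)\le\alpha_k\le\alpha$. The far branch at $z$ is then impossible. The depth is thus at most $\mathrm{ex}_k(2n)$.

A random set of $n$ out of $2n$ vertices contains a given edge with probability $\frac{n-1}{2(2n-1)}\ge\frac16$. Hence $\mathrm{ex}_k(2n)\le6\,\mathrm{ex}_k(n)$.

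For the lower bound, take an extremal graph on the items and a bipartite subgraph $G$ with at least half of its edges. Call the sides $X$ and $Y$. Given any subset $E$ of the edges of $G$, give each edge of $E$ length $1$ from $X$ to $Y$ and length $\kappa$ from $Y$ to $X$. Let $d_E$ be the resulting shortest-path distance, capped at $\alpha_{k+1}$. Reversing a path multiplies its length by at most $\kappa$, so $d_E\in H_\kappa$.

Let $(i,j)\in X\times Y$ be an edge of $G$. If it belongs to $E$, then $d_E(i,j)=1$. Otherwise, every path from $i$ to $j$ in $E$ has at least $2k+1$ edges. Its length is then at least $(k+1)+k\kappa$, so $d_E(i,j)=\alpha_{k+1}>\alpha$. Every labeling of the edges of $G$ as near or far is therefore realized. ∎

## E. Proof of Theorem 1

### Step 1: Cost of the certificate

Fix a round, and abbreviate $d=d(z)$, $D=D(z)$, and $M_r=M_r(z)$. Let $r^*$ be the least $r$ with $p_r\ge D$, or $m$ if there is none. Then
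$$\pi_{r^*}\le\frac1T+(1+\varepsilon)\min\{D,u\},\qquad 1-M_r\le(1+\varepsilon)\mathbf 1\{r<r^*\}\quad(r<m).$$

Suppose $d\ge c$. If $J\ge1$, then $p_{R_J}=\pi_{R_J}<c\le d\le D$. This gives $M_{R_J}\le0$ and $R_J\le r^*$, and hence $f_J(M(z))\le(1+\varepsilon)\pi_{r^*}$. The same bound is immediate for $J=0$.

Suppose $d<c$. Since all entries of $M$ are at most $1+\varepsilon$, we have $f_J(M(z))\le(1+\varepsilon)(u+\pi_{r^*})$.

For a nested certificate and $J\ge1$, write
$$f_J(M(z))=\pi_{R_J}+\sum_{R_J\le r<m}\Delta_r\Big(M_{R_J}+(1-M_r)\mathbf 1\{r<R_{N-1}\}\Big).$$
Each bracket is at most $1+\varepsilon$, so $f_J(M(z))\le(1+\varepsilon)u$. For $J=0$ this follows from $\pi_{r^*}\le u$.

In all cases, including the improved charge for nested certificates,
$$f_J(M(z))\le(1+\varepsilon)^2b^t+\frac{1+\varepsilon}T. \tag{4}$$

### Step 2: Combination

Let $C=\mathbf E[\mathrm{Cost}(\mathrm{QuO})]$. By Lemma 1, the conditional expectation of $\langle g,x-M(z)\rangle$ is $f_J(x)-f_J(M(z))$. Take expectations in (1), and apply Lemma 1 and (4). Since $5\eta\cdot33N^2=\varepsilon$, we get
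$$(1-\varepsilon)C\le(1+\varepsilon)^2\sum_tb^t+(1+\varepsilon)+\frac{165A}{\varepsilon^3}+\varepsilon C.$$
For $\varepsilon\le1/4$, we have $1-2\varepsilon\ge1/2$ and $(1+\varepsilon)^2/(1-2\varepsilon)\le1+9\varepsilon$. Rearranging gives the stated bound.

### Step 3: Complexity of the matrix forecaster

Every $M_r$ has max-norm at most $2\sqrt n$. Some available $\beta\le2\Gamma$ therefore satisfies $\beta\ge\gamma(M_r)$ for all $r$. Summing Lemma 2 over the levels bounds the regret of its predictions by
$$\frac{16mn\Gamma^2\ln2n}{\eta}+\eta\sum_t\|g^t\|_1^2.$$
The losses in the outer aggregation have absolute value at most $2\|g^t\|_1\le1/\eta$. If there are $E=O(\log n)$ values of $\beta$, this aggregation adds at most $\ln E/\eta+4\eta\sum_t\|g^t\|_1^2$. This proves (1) with $A=O(mn\Gamma^2\log n)$. ∎

## F. Proof of Theorem 2

### Step 1: Upper bound

For each tuple $(B_1,\dots,B_m)$ of tables from Lemma 4, form the sequence $M_r=\max_{r'\le r}B_{r'}$, with zero diagonal. Use exponential weights over these sequences as the forecaster. It has complexity $m\dim_\alpha(S^*)\ln(2K+1)$ against each of them.

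Given $d\in S^*$, choose $B_r$ by applying Lemma 4 to $\alpha d/p_r\in S^*$. Then $B_r=1$ wherever $\alpha d\le p_r$, and $B_r=0$ wherever $d>p_r$. The running maximum preserves both properties, so it is a nested certificate for $(d,\alpha d)$. Apply Theorem 1 with $m=O(\varepsilon^{-1}\log T)$.

### Step 2: Lower bound

Let $\delta=1-\alpha'/\alpha$ and $P=\delta/(2\alpha')$. Descend a deepest shattered tree for $\min\{T,\dim_\alpha(S^*)\}$ rounds, presenting the pair at the current node with $u=1$. Independently in each round, take the far branch with probability $P$ and set $c=P$. Otherwise take the near branch and set $c=0$. Any remaining rounds have $u=0$ and cost nothing. The whole sequence can be drawn in advance.

An offer of at least $P$ costs at least $P$. A smaller offer is rejected with probability $P$, so its expected cost is also at least $P$.

Let $d$ realize the chosen path, and let $d'=\min\{P,Pd/\alpha\}\in S^*$. This table offers at most $P/\alpha$ at near steps and exactly $P$ at far steps. All these offers are accepted, so its expected cost per round is at most $P/\alpha+P^2$. The expected $\alpha'$-regret per round is at least
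$$P-\alpha'\Big(\frac P\alpha+P^2\Big)=\frac{\delta^2}{4\alpha'}.$$
For each algorithm, some fixed sequence attains at least the expectation. ∎

## G. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* For each level $r$, let $G_r$ have the edges $(i,j)$ with $\alpha_kd(i,j)\le p_r$. Apply Lemma 3 to $G_r$, taking every $F_w$ to be the all-ones matrix and $\sigma=1$. Call the result $M_r$.

We have $M_r=1$ wherever $\alpha_kd\le p_r$. By Proposition 1, $M_r=0$ wherever $d>p_r$. Thus $M$ is a certificate for $(d,\alpha_kd)$ with $\Gamma^2=16(4n)^{1/k}$. Theorem 1 gives the additive term
$$O(\varepsilon^{-3}mn\Gamma^2\log n)=O(\varepsilon^{-4}n^{1+1/k}\log n\log T).$$

The second form of the theorem follows from the definition of $b^t$. For the first form, if $k\ge2$ then $\alpha_k\ge3$, so $b^t\le\alpha_k\ell^t(d(z^t))$. If $k=1$, then $M_r=\mathbf 1\{d\le p_r\}$ is nested, and the improved charge equals $\ell^t(d(z^t))$. ∎

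*Proof of Corollary 1.* For the upper bound, choose $\varepsilon$ with $(1+9\varepsilon)\alpha_k\le\alpha$, and apply Theorem 2 and Lemma 5 at $\alpha_k$. The bound $T$ holds for every algorithm. For the lower bound, apply the same results at any value strictly between $\max\{\alpha,\alpha_k\}$ and $\alpha_{k+1}$.

For $H_\infty$, take $\kappa=\alpha$ and $k=1$. Then $H_\kappa\subseteq H_\infty$, $\alpha<\alpha_2$, and $\mathrm{ex}_1(n)=\binom n2$. ∎

## H. Proof of Theorem 4

### Part (a)

Let $G_r$ have the edges $(i,j)$ with $k\rho(i,j)\le p_r$. Identifying each vertex $w$ with its item, define
$$F_w(i,j)=\mathbf 1\{d(i,w)+d(w,j)\le p_r\}.$$
By Proposition 2, $\gamma(F_w)\le\sigma_n$. The triangle inequality gives
$$d(i,j)\le d(i,w)+d(w,j)\le d(i,j)+\min\{\rho(i,w),\rho(j,w)\}. \tag{5}$$

The table $\rho$ is symmetric and satisfies the triangle inequality. If an edge $(i,j)$ has an endpoint within distance $k-1$ of $w$, the right side of (5) is therefore at most $p_r/k+(k-1)p_r/k=p_r$. Hence Lemma 3 applies.

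The resulting $M_r$ equals $1$ wherever $k\rho\le p_r$. By the left inequality in (5), it vanishes wherever $d>p_r$. We obtain a certificate for $(d,k\rho)$ with $\Gamma=4\sigma_n(4n)^{1/(2k)}$, and Theorem 1 gives the claim.

### Part (b)

Let $Z_r(i,j)=e^{-d(i,j)/p_r}$. If $\xi$ is exponential with mean $p_r$, then
$$Z_r(i,j)=e^{-\|\phi_i-\phi_j\|/p_r}\cdot\Pr[q_i\le q_j+\xi].$$
The first factor has max-norm at most $1$ by Schoenberg's theorem. The second is an average of matrices covered by Proposition 2. Hence $\gamma(Z_r)\le\sigma_n$.

Let $\psi$ be a continuous nondecreasing function on $[0,1]$ that equals $-\varepsilon/4$ on $[0,e^{-1}]$ and $1+\varepsilon/4$ on $[e^{-1/(1+\varepsilon)},1]$. By the Weierstrass theorem, there is a polynomial $Q(y)=\sum_ha_hy^h$, depending only on $\varepsilon$, with $|Q-\psi|\le\varepsilon/4$ on $[0,1]$. Define $M_r=Q(Z_r)$ entrywise.

The entries of $M_r$ lie in $[-\varepsilon/2,1+\varepsilon/2]$. They are at most $0$ wherever $d>p_r$ and at least $1$ wherever $(1+\varepsilon)d\le p_r$. Since $Z_r$ is nondecreasing in $r$, we have $M_r\le M_{r'}+\varepsilon/2$ for $r\le r'$. Thus $M$ is a nested certificate for $(d,(1+\varepsilon)d)$, and
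$$\gamma(M_r)\le\sum_h|a_h|\,\sigma_n^h .$$
The right side is a polynomial in $\sigma_n=O(\log 2n)$ that depends only on $\varepsilon$. Theorem 1 and the inequality $(1+9\varepsilon)(1+\varepsilon)\le1+13\varepsilon$ complete the proof. ∎
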